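# Minimax rates and limit laws in semi-parametric transformation boundary regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonparametric regression model with one-sided errors which become independent of the covariate after a parametric transformation of the response. Neumeyer, Selk and Tillier proved that the transformation parameter can be estimated consistently. We show that it can be estimated faster than $n^{-1/2}$ when the error distribution has a second sharp endpoint, and we prove lower bounds that match up to logarithmic factors. For uniform errors and a Lipschitz boundary the rate is $n^{-3/4}$. The minimax exponent has four regimes. Three are settled for every Hölder smoothness and for random and fixed designs, the fourth for random designs and smoothness at most one. The error distribution is unknown and need not have a density. We also prove a studentized central limit theorem at the fast rate, and root-$n$ asymptotic normality for unbounded errors without moment conditions.

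## 1 Introduction

A transformation of the response can give a regression model a simpler structure, and since Box and Cox (1964) it has been customary to select it from a parametric family using the data. For mean regression with a nonparametric regression function, Linton, Sperlich and Van Keilegom (2008) proved root-$n$ asymptotic normality of a profile likelihood estimator and of a minimum distance estimator. Colling and Van Keilegom (2020) proposed to fit the parametric family to a nonparametric estimator of the transformation. This theory concerns errors with a smooth density.

In boundary regression the errors are one-sided and their distribution is typically irregular at zero; see Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019). Errors with two sharp endpoints were studied by Müller and Wefelmeyer (2010) and Meister and Reiß (2013). Neumeyer, Selk and Tillier (2018) introduced transformations into boundary regression. Their Theorem 4.1 states that a minimum distance estimator of the transformation parameter is consistent. They left open its limit law and the effect of the estimation on subsequent procedures.

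In this paper we determine how accurately the parameter can be estimated. We use new minimum distance estimators and quantitative versions of their assumptions. One sharp endpoint, however sharp, does not in general permit a rate faster than $n^{-1/2}$, but two do. For instance, if the error density jumps at both endpoints and the boundary is $\beta$-Hölder, the minimax rate is $n^{-(\beta+1/2)/(\beta+1)}$ up to logarithms. To our knowledge, no rate faster than $n^{-1/2}$ was known for a transformation parameter in the presence of a nonparametric regression function.

The closest results concern linear functionals of a single boundary. For these the rate just mentioned appears in Korostelev and Tsybakov (1993) and in Reiß and Selk (2017). The regression estimator of Reiß and Selk is built for $\beta\le1$ and uses the jump height of the error density, and its bias is shown to be negligible for exponential errors or $\beta>1/2$. Here only lower bounds on the mass near the endpoints are available, so the bias has to be removed differently. We combine empirical cumulant generating functions of residuals at many positive and negative arguments.

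Several ingredients come from earlier work. The preliminary boundary estimator is that of Drees et al. (2019), and the cumulative form of the criterion follows Neumeyer et al. (2018). High-order moments were used for frontier estimation by Girard and Jacob (2008). Signed measures that annihilate polynomials are familiar from Lepski, Nemirovski and Spokoiny (1999). Shen, Gao, Witten and Han (2020) exploit close pairs of random design points in variance estimation. Shifting a smooth prior is the idea behind the van Trees inequality; see Gill and Levit (1995).

Section 2 presents the model and section 3 the estimators. The results are stated in section 4. The appendix contains the proofs.

## 2 Model

### 2.1 The random design case

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying
$$\Lambda_0(Y)=h_0(X)+\varepsilon, \tag{2.1}$$
where $\Lambda_0=\Lambda_{\vartheta_0}$ belongs to a known family $\{\Lambda_\vartheta\mid\vartheta\in\Theta\}$. The upper boundary on the scale of the data is $u_0=\Lambda_0^{-1}\circ h_0$. Fix $\alpha,\beta>0$ and $0<c_0<1<K$, and put
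$$a=\alpha+1/\beta .$$

**(A1)** The errors are iid with cdf $F_0$ and independent of the covariates. They satisfy $\varepsilon\le0$ and $\mathbb P(\varepsilon\ge-y)\ge c_0y^\alpha$ for $0<y\le c_0$.

**(A2)** The cdf $F_X$ of the covariates has a continuous, strictly positive density on its support $[0,1]$.

**(A3)** $u_0\in\mathcal H(\beta,K)$. That is, with $r=\lceil\beta\rceil-1$, the derivatives of orders $0,\dots,r$ are bounded by $K$, and $|u_0^{(r)}(x)-u_0^{(r)}(x')|\le K|x-x'|^{\beta-r}$.

**(A4)** $\Theta\subset\mathbb R^p$ is compact and convex. The map $(\vartheta,y)\mapsto\Lambda_\vartheta(y)$ is twice continuously differentiable on a neighbourhood of $\Theta\times\mathbb R$. For $\vartheta\in\Theta$ we have $\Lambda_\vartheta'>0$ and $\Lambda_\vartheta(\mathbb R)=\mathbb R$.

A dot denotes differentiation in $\vartheta$, and $Q=F_X^{-1}$. Unless stated otherwise, the observations are numbered so that $X_1<\dots<X_n$. This does not affect (A1).

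### 2.2 The fixed design case

Here the $X_i$ are deterministic and may depend on $n$, and $\Lambda_0(Y_i)=h_0(X_i)+\varepsilon_i$. With $X_0=0$ and $X_{n+1}=1$, assumption (A2) is understood to mean that
$$\max_{1\le i\le n+1}|F_X(X_i)-F_X(X_{i-1})-1/n|=o(1/n)$$
for some $F_X$ as above. Results hold for both designs unless one is specified.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "whp" means with probability tending to one.

**Remark 2.1.** In both cases $\max_i|X_i-Q(i/n)|=o_P(1)$. Also, whp every subinterval of $[0,1]$ of length $w\ge(\log n)^2/n$ contains between $cnw$ and $Cnw$ design points. For the random design this follows from the Glivenko–Cantelli theorem and from Chernoff's bound on a grid. For the fixed design all spacings lie between $c/n$ and $C/n$.

## 3 Estimating the transformation

### 3.1 Residuals and blocks

The observations with odd index are used to estimate $u_0$. Let $\delta_n=((\log n)/n)^{1/a}$ and $b_n=\delta_n^{1/\beta}$, and divide $[0,1]$ into $\lceil1/b_n\rceil$ equal intervals. On each interval let $\hat u$ be a polynomial of degree at most $r$ with minimal integral among those satisfying $\hat u(X_i)\ge Y_i$ for all odd $i$ with $X_i$ in the interval. Set $\hat u=0$ there if no minimizer exists. For $\beta\le1$ this is a local maximum.

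**Lemma 3.1.** *Under (A1)–(A4), $\|\hat u-u_0\|_\infty\le C\delta_n$ whp.*

This is essentially Theorem 2.2 of Drees et al. (2019). Section A.1 gives a proof under our assumptions.

Let $J=\lceil(\log n)^{2/\min(\beta,1)}\rceil$ and $m=\lfloor n/(2J)\rfloor$. Split the first $Jm$ even indices into consecutive blocks $I_1,\dots,I_J$ of size $m$. For $s\ne0$ define
$$R_i(\vartheta)=\Lambda_\vartheta(Y_i)-\Lambda_\vartheta(\hat u(X_i)),\qquad \hat\kappa_j(\vartheta,s)=\frac1s\log\Big(\frac1m\sum_{i\in I_j}e^{sR_i(\vartheta)}\Big).$$
Given block statistics $f_1,\dots,f_J$, let $f_\bullet$ be the step function equal to $f_j$ on $((j-1)/J,j/J]$. We measure dependence on the covariate by the operator
$$(\mathcal Cf)(v)=\int_0^1f(z)\,(I\{z\le v\}-v)\,dz$$
on $L^2[0,1]$, whose kernel consists of the constants. The $L^2$-norm is denoted by $\|\cdot\|$.

### 3.2 Errors with two endpoints

**(B1)** For some unknown $L\in[c_0,K]$ we have $\varepsilon\ge-L$ and $\mathbb P(\varepsilon\le-L+y)\ge c_0y^\gamma$ for $0<y\le c_0$. Here $\gamma\ge\alpha$ is fixed.

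The data now also have a lower boundary $l_0=\Lambda_0^{-1}(h_0-L)$. The transformed width
$$W(\vartheta,x)=\Lambda_\vartheta(u_0(x))-\Lambda_\vartheta(l_0(x))$$
is constant in $x$ for $\vartheta=\vartheta_0$. Hence $G(\vartheta)=\mathcal C[W(\vartheta,Q(\cdot))]$ vanishes at $\vartheta_0$.

Let $N$ be the smallest odd integer not below $\log n$. Put
$$\lambda=\begin{cases}\min\{(J\delta_n)^{-1},(n/J^6)^{1/\gamma}\},&\gamma<2,\\ J^2,&\gamma\ge2,\end{cases}\qquad s_k=\lambda\sin\frac{(2k-1)\pi}{2N}.$$
Our estimator is $\hat\vartheta=\arg\min_{\Theta}\|G_n(\vartheta)\|$, where $G_n(\vartheta)=\mathcal C\hat W_\bullet(\vartheta)$ and
$$\hat W_j(\vartheta)=\sum_{k=1}^N(-1)^{k-1}\{\hat\kappa_j(\vartheta,s_k)-\hat\kappa_j(\vartheta,-s_k)\}. \tag{3.1}$$

Each difference in (3.1) approximates the range of the residuals in block $j$, and the signs add up to one. At $\vartheta_0$ the error of $\hat u$ contributes a function of $s$ that is analytic around zero. It is removed almost entirely by the identity
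$$\sum_{k=1}^N(-1)^{k-1}\{P(s_k)-P(-s_k)\}=0\quad\text{for all polynomials $P$ of degree below }N. \tag{3.2}$$
To verify (3.2), note that $s_{N+k}=-s_k$, so the sum equals $\sum_{k=1}^{2N}(-1)^{k-1}P(s_k)$. This is a linear combination of the sums $\sum_{k=0}^{2N-1}(-e^{\mathrm i\ell\pi/N})^k$ with $|\ell|<N$, all of which vanish.

For very sharp endpoints a different statistic is better. Let $y_n=(J^3/n^2)^{1/(a+\gamma)}$. Define $\check W_j(\vartheta)$ as the maximum of $\Lambda_\vartheta(Y_i)-\Lambda_\vartheta(Y_k)$ over all $i,k$ between $\min I_j$ and $\max I_j$ with $|X_i-X_k|\le y_n^{1/\beta}$. Let $\check\vartheta$ minimize $\|\mathcal C\check W_\bullet(\vartheta)\|$.

### 3.3 General one-sided errors

Without (B1) we use only positive arguments. Fix an integer $q\ge a/2$ and set
$$\tilde W_j(\vartheta)(t)=\sum_{k=0}^q(-1)^k\binom qk\hat\kappa_j(\vartheta,t+k),\qquad t\in[1,2]. \tag{3.3}$$
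Let $\tilde\vartheta$ minimize the norm of $\tilde G_n(\vartheta)=\mathcal C\tilde W_\bullet(\vartheta)$ in $L^2([0,1]\times[1,2])$.

## 4 Main result

We need one further assumption, which expresses identifiability.

**(B2)** $\|G(\vartheta)\|\ge c_0|\vartheta-\vartheta_0|$ for all $\vartheta\in\Theta$.

Given a design and a family satisfying (A2) and (A4), let $\mathcal P$ be the class of all $(\vartheta_0,u_0,F_0)$ satisfying (A1), (A3), (B1) and (B2). Some comments are in order.

- The class contains discrete and singular error distributions. Beta distributions have $\alpha$ and $\gamma$ equal to their shape parameters. Uniform, truncated normal and truncated exponential errors have $\alpha=\gamma=1$.
- If the lower endpoint is the sharper one, the results apply to $-Y$, with (A3) imposed on $l_0$.
- For the Yeo–Johnson family, (B2) holds with some $c_0$ whenever $h_0$ is not constant; see appendix C.

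Define the exponent
$$\rho=\begin{cases}1/2&\text{(I) if }\gamma\ge2,\\[2pt] 1/\gamma&\text{(II) if }a\le\gamma<2,\\[2pt] \dfrac12+\dfrac{2-\gamma}{2a}&\text{(III) if }\gamma<\min(a,2)\text{ and }a+\gamma\ge2,\\[8pt] \dfrac2{a+\gamma}&\text{(IV) if }\gamma<a\text{ and }a+\gamma<2.\end{cases}$$
Note that $\rho>1/2$ whenever $\gamma<2$, however small $\beta$ is.

**Theorem 4.1.** *Assume (A2) and (A4).*

**(i).** *(Upper bound.) In regimes I–III there is a constant $\nu=\nu(\alpha,\beta,\gamma)$ such that*
$$\sup_{\mathcal P}\mathbb P\big(|\hat\vartheta-\vartheta_0|>n^{-\rho}(\log n)^\nu\big)\to0 .$$
*In regime IV the same holds for $\check\vartheta$ if the design is random and $\beta\le1$.*

**(ii).** *(Lower bound.) Let $(\vartheta_*,u_*,L)$ satisfy (A3) and (B2) with some constants, where $\vartheta_*$ is an inner point of $\Theta$. There is an error distribution $F_*$ on $[-L,0]$ such that, in all four regimes and for every $\epsilon>0$,*
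$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\substack{|\vartheta-\vartheta_*|\le\epsilon\\ u-u_*\in\mathcal H(\beta,\epsilon)}}\mathbb P_{\vartheta,u,F_*}\big(|T_n-\vartheta|\ge n^{-\rho}(\log n)^{-3}\big)\ge\frac12 .$$
*The infimum is over all estimators. If $\gamma>2$, the threshold may be replaced by any sequence of order $o(n^{-1/2})$. For small $\epsilon$, small $c_0$ and large $K$, all the triples $(\vartheta,u,F_*)$ belong to $\mathcal P$.*

For $\alpha=\gamma\in[1,2)$ and any $\beta>0$ the minimax exponent is thus $(\beta+1/2)/(\alpha\beta+1)$. In regime II the lower bound is proved with $u_0$ known, so the nonparametric boundary costs at most logarithmic factors. The lower bound always treats $F_0$ as known.

**Remark 4.2.** The estimators use $\alpha$, $\beta$ and $\gamma$, and we have not optimized $\nu$. Regime IV forces $\gamma<1$, so it cannot occur for errors with a bounded density. For fixed designs or $\beta>1$ the minimax exponent in regime IV remains open. Our proofs place it between $1/2+(2-\gamma)/(2a)$ and $2/(a+\gamma)$.

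We turn to limit laws. Let $\mathcal C^*$ be the adjoint of $\mathcal C$, and put
$$\Gamma=\dot G(\vartheta_0),\quad A=\int\Gamma\Gamma^T,\quad H=\mathcal C^*\Gamma,\quad \Sigma=A^{-1}\Big(\int HH^T\Big)A^{-1}.$$
Define $\hat\Sigma$ in the same way from $\dot G_n(\hat\vartheta)$. Let $\hat\sigma^2$ be the empirical variance of $\hat W_1(\hat\vartheta),\dots,\hat W_J(\hat\vartheta)$.

**Theorem 4.3.** *Assume (A1)–(A4), (B1) and (B2) with $\gamma<2$. Let $\vartheta_0$ be an inner point of $\Theta$, and let $\mathbb P(\varepsilon\le-L+y)\le Ky^\gamma$ for all $y>0$. Then*
$$\frac{\sqrt J}{\hat\sigma}\,\hat\Sigma^{-1/2}(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,\mathrm{Id}_p).$$
*In regimes II and III the resulting confidence ellipsoids have diameter $O_P(n^{-\rho}(\log n)^\nu)$.*

For possibly unbounded errors write $\varepsilon(\vartheta,x)=\Lambda_\vartheta(\Lambda_0^{-1}(h_0(x)+\varepsilon))-\Lambda_\vartheta(u_0(x))$. Assumptions (B1) and (B2) are replaced by the following.

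**(B1')** $\sup_{\vartheta\in\Theta}\sup_{y\le0}|\dot\Lambda_\vartheta(y)|e^{\Lambda_\vartheta(y)/2}<\infty$.

**(B2')** For $\vartheta\ne\vartheta_0$ the law of $\varepsilon(\vartheta,x)$ depends on $x$. For each vector $b\neq0$ there are $x,x'$ such that $b^T\dot\varepsilon(\vartheta_0,x)\ne b^T\dot\varepsilon(\vartheta_0,x')$ with positive probability.

Both hold for the Yeo–Johnson family if $h_0$ is not constant and $\mathbb P(\varepsilon<0)>0$.

**Theorem 4.4.** *Assume (A1)–(A4), (B1') and (B2'), and let $\vartheta_0$ be an inner point of $\Theta$. Then $\sqrt n(\tilde\vartheta-\vartheta_0)$ converges to a centred normal distribution with covariance matrix (A.7). This matrix is nonsingular if $\mathbb P(\varepsilon=0)=0$.*

Finally, the fast rate matters for estimating $h_0$. If $a<2$, an error of order $n^{-1/2}$ in the parameter would dominate the error $\delta_n$ of the boundary estimator.

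**Corollary 4.5.** *Under (A1)–(A4), (B1) and (B2) with $\gamma<a$, we have $\|\Lambda_{\hat\vartheta}\circ\hat u-\Lambda_0\circ\hat u\|_\infty=o_P(\delta_n)$ and $\|\Lambda_{\hat\vartheta}\circ\hat u-h_0\|_\infty=O_P(\delta_n)$.*

**Proof.** By Lemma 3.1 and (A4), the first norm is $O_P(|\hat\vartheta-\vartheta_0|)$ and $\|\Lambda_0\circ\hat u-h_0\|_\infty=O_P(\delta_n)$. By (A.5) below, $\hat\vartheta$ attains the exponent $1/2+(2-\gamma)_+/(2a)$, which exceeds $1/a$ because $\gamma<a$. $\Box$

## A Proofs of the asymptotic results

In sections A.1–A.3 all bounds are uniform over $\mathcal P$ whenever (B1) and (B2) are assumed. By (A4), the functions $\Lambda_\vartheta$, $\Lambda_\vartheta^{-1}$ and $\dot\Lambda_\vartheta$ are Lipschitz on compact sets, uniformly in $\vartheta$.

### A.1 Proof of Lemma 3.1

Let $T$ be one of the intervals and let $\mathrm{av}$ denote the average over $T$. By equivalence of norms, polynomials $\Pi$ of degree at most $r$ satisfy $\|\Pi\|_\infty\le C_r\,\mathrm{av}|\Pi|$ and $|T|\|\Pi'\|_\infty\le C_r\|\Pi\|_\infty$ on $T$.

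Divide $T$ into $k_0=\lceil4C_r^2\rceil$ equal parts. Whp each part of each interval contains at least $cnb_n$ design points with odd index. Since $nb_n\delta_n^\alpha=\log n$, the conditional probability that none of them has $\varepsilon_i\ge-C_1\delta_n$ is at most $n^{-2}$ if $C_1$ is large. Hence whp every part contains a point with odd index and $Y_i\ge u_0(X_i)-C\delta_n$.

Let $P_0$ be a Taylor polynomial with $|u_0-P_0|\le C\delta_n$ on $T$. Let $P$ satisfy the constraints and put $\Pi=P-P_0$. Then $\Pi\ge-C\delta_n-C_r\|\Pi\|_\infty/k_0$ on $T$. From $\mathrm{av}|\Pi|=\mathrm{av}\,\Pi+2\,\mathrm{av}\,\Pi^-$ we obtain
$$\|\Pi\|_\infty\le2C_r(\mathrm{av}\,\Pi+C\delta_n).$$
The polynomial $P_0+C\delta_n$ satisfies the constraints. So a minimizer exists, and every minimizer has $\mathrm{av}\,\Pi\le C\delta_n$. $\Box$

### A.2 Two auxiliary results

The first is the standard linearization of a minimum distance estimator.

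**Lemma A.1.** *Let $G_n$ and $G$ map $\Theta$ into a Hilbert space, with $G(\vartheta_0)=0$ and $\|G(\vartheta)\|\ge c|\vartheta-\vartheta_0|$. Let $\hat\vartheta$ minimize $\|G_n\|$.*

*(a) If, uniformly in $\vartheta$,*
$$\|G_n(\vartheta)-G_n(\vartheta_0)-G(\vartheta)\|\le o_P(1)|\vartheta-\vartheta_0|, \tag{A.1}$$
*then $|\hat\vartheta-\vartheta_0|\le(4/c)\|G_n(\vartheta_0)\|$ whp.*

*(b) If both maps are $C^1$ and $\sup_\Theta\|\dot G_n-\dot G\|=o_P(1)$, then (A.1) holds. If moreover $\vartheta_0$ is an inner point and $\|G_n(\vartheta_0)\|=o_P(1)$, then with $\Gamma=\dot G(\vartheta_0)$,*
$$\hat\vartheta-\vartheta_0=-(\Gamma^*\Gamma)^{-1}\Gamma^*G_n(\vartheta_0)+o_P(1)\|G_n(\vartheta_0)\|.$$

**Proof.** For (a), whp $\frac c2|\hat\vartheta-\vartheta_0|\le\|G_n(\hat\vartheta)-G_n(\vartheta_0)\|\le2\|G_n(\vartheta_0)\|$.

In (b), integration along segments gives (A.1), and the lower bound on $\|G\|$ makes $\Gamma$ injective. By (a), $\hat\vartheta$ is consistent, so $\dot G_n(\hat\vartheta)^*G_n(\hat\vartheta)=0$ whp. Now insert $\dot G_n(\hat\vartheta)=\Gamma+o_P(1)$ and $G_n(\hat\vartheta)=G_n(\vartheta_0)+(\Gamma+o_P(1))(\hat\vartheta-\vartheta_0)$. $\Box$

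Let $\mathcal G$ be the $\sigma$-field generated by the design and the observations with odd index. The errors with even index are independent of $\mathcal G$. From now on we work on the $\mathcal G$-measurable events of Remark 2.1 and Lemma 3.1. There $R_i(\vartheta_0)=\varepsilon_i+d_i$, with $\mathcal G$-measurable $d_i$ satisfying $|d_i|\le d:=C\delta_n$.

Let $\phi(s)=\mathbb Ee^{s\varepsilon}$ and $\psi_s(\varepsilon)=e^{s\varepsilon}/\phi(s)-1$. For $i\in I_j$ put $\omega_i(s)=e^{sd_i}/\sum_{k\in I_j}e^{sd_k}$, and let $\xi_j(s)=\sum_{i\in I_j}\omega_i(s)\psi_s(\varepsilon_i)$. Whenever $\phi(s)<\infty$, we have the exact decomposition
$$\hat\kappa_j(\vartheta_0,s)=\frac{\log\phi(s)}s+D_j(s)+\frac{\log(1+\xi_j(s))}s,\qquad D_j(s)=\frac1s\log\Big(\frac1m\sum_{i\in I_j}e^{sd_i}\Big). \tag{A.2}$$

**Lemma A.2.** *For every $k\ge1$ there is a polynomial $P$ of degree below $k$ with $|D_j(s)-P(s)|\le6d(2d|s|)^k$ for $|s|\le1/(4d)$.*

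**Proof.** For complex $s$ with $|s|\le1/(2d)$, the average in $D_j$ is within $e^{1/2}-1$ of one. Its logarithm is therefore analytic, is bounded by $3/2$, and vanishes at zero. So $D_j$ is analytic and bounded by $3d$ on this disc. By Cauchy's estimate its $\ell$-th Taylor coefficient is at most $3d(2d)^\ell$ in modulus. Sum over $\ell\ge k$. $\Box$

We also note a consequence of the definition of $\mathcal C$. If $Z_1,\dots,Z_J$ are independent and centred, then
$$\mathbb E\|\mathcal CZ_\bullet\|^2\le J^{-1}\max_j\mathbb E|Z_j|^2 . \tag{A.3}$$
The same holds conditionally, and for $L^2[1,2]$-valued $Z_j$.

### A.3 Proof of Theorem 4.1 (i)

For large $n$ the tuning parameters satisfy
$$N^2\le CJ,\qquad \min_{k\le N} s_k=s_1\ge\lambda/N\ge c(\log n)^3,\qquad\lambda\delta_n\le1/J,\qquad\lambda^\gamma/m\le CJ^{-5}. \tag{A.4}$$
Put $\bar\sigma=m^{-1/2}\max_{k\le N}s_k^{\gamma/2-1}$. Lemmas A.3 and A.4 below, together with Lemma A.1 and inequality (A.3), give
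$$|\hat\vartheta-\vartheta_0|=O_P(N\bar\sigma/\sqrt J)=O_P\Big(Nn^{-1/2}\max_{k\le N}s_k^{\gamma/2-1}\Big). \tag{A.5}$$
If $\gamma\ge2$, all $s_k$ are bounded by a power of $\log n$. If $\gamma<2$, all $s_k$ equal $n^{1/\max(a,\gamma)}$ up to powers of $\log n$. This proves the assertion in regimes I–III. Regime IV is covered by Lemma A.5. $\Box$

**Lemma A.3.** *$\sup_{\vartheta,v}|\partial_\vartheta\hat W_\bullet(\vartheta)(v)-\dot W(\vartheta,Q(v))|=o_P(1)$. In particular, $\sup_\Theta\|\dot G_n-\dot G\|=o_P(1)$.*

**Proof.** Let $\eta=(\log n)^{-2}$ and let $z_j$ be a design point of block $j$. The block spans an interval of length at most $C/J$, on which $u_0$ and $l_0$ vary by at most $C\eta$. With probability at least $1-2J(1-c_0\eta^\gamma)^m\to1$, every block contains an error within $\eta$ of $0$ and an error within $\eta$ of $-L$.

Write $R^+$ and $R^-$ for the largest and smallest of the $R_i=R_i(\vartheta)$, $i\in I_j$. On the above event, $R^+=O(\eta)$ and $R^-=-W(\vartheta,z_j)+O(\eta)$, uniformly in $\vartheta$ and $j$. Consequently
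$$|Y_i-u_0(z_j)|\le C(R^+-R_i+\eta),\qquad|Y_i-l_0(z_j)|\le C(R_i-R^-+\eta).$$

We have $\partial_\vartheta\hat\kappa_j(\vartheta,s)=\sum_i\pi_i\dot R_i$, with probability weights $\pi_i$ proportional to $e^{sR_i}$. For $s\ge s_1$,
$$sR^+\le\log\sum_ie^{sR_i}=s\sum_i\pi_iR_i-\sum_i\pi_i\log\pi_i\le s\sum_i\pi_iR_i+\log m .$$
By (A.4) this yields $\sum_i\pi_i(R^+-R_i)\le C\eta$. Hence $\sum_i\pi_i|Y_i-u_0(z_j)|\le C\eta$, and $\partial_\vartheta\hat\kappa_j(\vartheta,s)=O(\eta)$.

For $s\le-s_1$ the same argument with $R^-$ gives $\partial_\vartheta\hat\kappa_j(\vartheta,s)=-\dot W(\vartheta,z_j)+O(\eta)$. Therefore $\partial_\vartheta\hat W_j(\vartheta)=\dot W(\vartheta,z_j)+O(N\eta)$. The claim follows from $N\eta\to0$, Remark 2.1 and the equicontinuity of $\dot W$ in $x$. $\Box$

**Lemma A.4.** *Let $\psi=\sum_{k=1}^N(-1)^{k-1}(\psi_{s_k}+\psi_{-s_k})/s_k$ and $Z_j=m^{-1}\sum_{i\in I_j}\psi(\varepsilon_i)$. Then*
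$$\hat W_j(\vartheta_0)=c_n+Z_j+Z_j'+r_j,$$
*where $c_n$ does not depend on $j$, the $Z_j'$ are independent and centred given $\mathcal G$, and*
$$\mathbb EZ_j^2\le CN^2\bar\sigma^2,\qquad\mathbb E[Z_j'^2\mid\mathcal G]\le C(N/J)^2\bar\sigma^2,\qquad\max_j|r_j|=o_P(\bar\sigma/\sqrt J).$$

**Proof.** For $s\ge1/c_0$, (A1) and (B1) give $\phi(s)\ge cs^{-\alpha}$ and $\mathbb Ee^{-s(\varepsilon+L)}\ge cs^{-\gamma}$. Since $\alpha\le\gamma$ and $1+\psi_s(\varepsilon)$ has mean one, all $s\in\{\pm s_1,\dots,\pm s_N\}$ satisfy
$$0\le1+\psi_s(\varepsilon)\le C|s|^\gamma,\qquad\mathbb E\psi_s(\varepsilon)^2\le C|s|^\gamma . \tag{A.6}$$
Also $|m\omega_i(s)-1|\le C/J$ by (A.4), so that $\mathbb E[\xi_j(s)^2\mid\mathcal G]\le C|s|^\gamma/m$.

Insert (A.2) into (3.1). The first term of (A.2) gives $c_n$. By (3.2) and Lemma A.2, the second contributes at most $CN(C/J)^N$, which decays faster than any power of $n$.

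For the third term, the sum of $\xi_j(s)^2$ over all blocks and arguments is $O_P(JN\lambda^\gamma/m)=o_P(1)$. So whp all $|\xi_j(s)|\le1/2$. Replacing $\log(1+\xi_j(s))$ by $\xi_j(s)$ then causes, in any block, an error of at most
$$\sum_{j,s}\frac{\xi_j(s)^2}{|s|}=O_P\big(JN(\lambda^\gamma/m)^{1/2}\bar\sigma\big)=O_P(NJ^{-3/2}\bar\sigma)=o_P(\bar\sigma/\sqrt J).$$
In the remaining linear term write $\omega_i=1/m+(\omega_i-1/m)$. This gives $Z_j+Z_j'$, and the moment bounds follow from (A.6) and Minkowski's inequality. $\Box$

**Lemma A.5.** *For the random design with $\beta\le1$ and $\gamma<a$, we have $|\check\vartheta-\vartheta_0|\le Cy_n$ whp.*

**Proof.** Put $w=y_n^{1/\beta}$. Call a pair $(i,k)$ *good* if $|X_i-X_k|\le w$, $\varepsilon_i\ge-y_n$ and $\varepsilon_k\le-L+y_n$. Denote the probabilities of the last two events by $p_+$ and $p_-$.

Partition $[0,1]$ into $O(J)$ equal intervals, so short that whp the span of every block contains one of them. Let $S$ count the good pairs within one such interval. Using the unsorted sample, and noting that for large $n$ no index can play both roles, we get
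$$\mathbb ES\ge cn^2p_+p_-w/J,\qquad\operatorname{Var}S\le\mathbb ES+Cn^3p_+p_-(p_++p_-)w^2/J.$$
Since $n^2p_+p_-w\ge cJ^3$, Chebyshev's inequality gives $\mathbb P(S=0)\le CJ^{-2}+CJ/(ny_n^\gamma)$. This is $o(1/J)$ because $\gamma<a$. Thus whp the span of every block contains a good pair. As $h_0$ is $\beta$-Hölder, it follows that $|\check W_j(\vartheta_0)-L|\le Cy_n$ for all $j$.

With $\eta$ and $z_j$ as in Lemma A.3, the good pair also shows that $\check W_j(\vartheta)\ge W(\vartheta,z_j)-C\eta$ for all $\vartheta$. Every maximizing pair therefore satisfies $|Y_i-u_0(z_j)|+|Y_k-l_0(z_j)|\le C\eta$.

Along a segment in $\Theta$, the function $\check W_j$ is a maximum of finitely many $C^1$ functions. It is thus Lipschitz, and its derivative is almost everywhere that of a maximizing pair. Hence
$$|\check W_j(\vartheta)-\check W_j(\vartheta_0)-W(\vartheta,z_j)+L|\le C\eta|\vartheta-\vartheta_0|.$$
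With Remark 2.1 and the equicontinuity of $\dot W$, this gives (A.1). Lemma A.1 (a) completes the proof. $\Box$

### A.4 Proof of Theorem 4.3

Let $\sigma_n^2=\mathbb EZ_1^2=\mathbb E\psi(\varepsilon)^2/m$. We first show that $\sigma_n\ge c\bar\sigma$, that is, $\mathbb E\psi(\varepsilon)^2\ge cs_1^{\gamma-2}$.

Put $U=\varepsilon+L$. The two bounds on its cdf imply that $\mathbb Ee^{-sU}$ is of exact order $s^{-\gamma}$ as $s\to\infty$. Let $t_k=e^{-s_kU}/(s_k\mathbb Ee^{-s_kU})$. For constants $M<M'$ consider the event $E=\{M<s_1U\le M'\}$. On $E$ the quantities $1+\psi_{s_k}(\varepsilon)$ tend to zero uniformly, so
$$\psi(\varepsilon)=\sum_{k=1}^N(-1)^{k-1}t_k+O(N/s_1).$$
We have $t_k=t_{N+1-k}$, and $t_1=t_N\ge cs_1^{\gamma-1}$ both enter with positive sign. For $2\le k\le(N+1)/2$,
$$1+k/3\le\tfrac2\pi(2k-1)\le s_k/s_1\le2k-1 .$$
Therefore $t_k/t_1\le Cke^{-Mk/3}$ on $E$, with $C$ independent of $M$ and $M'$.

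Choose $M$ so large that $\sum_{k=2}^{N-1}t_k\le t_1$ on $E$. Then choose $M'$ so that
$$\mathbb P(E)\ge(c_0M'^\gamma-KM^\gamma)s_1^{-\gamma}\ge s_1^{-\gamma}.$$
Since $s_1$ grows polynomially, $N/s_1=o(s_1^{\gamma-1})$. Thus $\psi(\varepsilon)\ge cs_1^{\gamma-1}$ on $E$, which proves the variance bound.

By (A.6), $\psi(\varepsilon)^2\le CN^2\lambda^\gamma s_1^{\gamma-2}$ almost surely. Hence
$$\mathbb EZ_1^4\le(3+CN^2\lambda^\gamma/m)\sigma_n^4\le C\sigma_n^4.$$
Lemma A.4 and (A.3) give $G_n(\vartheta_0)=\mathcal CZ_\bullet+o_P(\sigma_n/\sqrt J)$. By Lemmas A.1 (b) and A.3,
$$\hat\vartheta-\vartheta_0=-A^{-1}\sum_{j=1}^JZ_j\int_{(j-1)/J}^{j/J}H(v)\,dv+o_P(\sigma_n/\sqrt J).$$
The $Z_j$ are iid and $H$ is continuous. Lyapunov's theorem yields $\sqrt J(\hat\vartheta-\vartheta_0)/\sigma_n\to N(0,\Sigma)$ in distribution. The matrix $\Sigma$ is nonsingular because $H'=-\Gamma$ and $\Gamma$ is injective.

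Lemma A.3 gives $\hat\Sigma\to\Sigma$ in probability, as well as $\max_j|\hat W_j(\hat\vartheta)-\hat W_j(\vartheta_0)|=O_P(\sigma_n/\sqrt J)$. By Lemma A.4, the empirical mean square of $\hat W_j(\hat\vartheta)-c_n-Z_j$ is therefore $o_P(\sigma_n^2)$. The fourth moment bound now implies $\hat\sigma/\sigma_n\to1$ in probability. The statement on the diameter follows from $\sigma_n\le CN\bar\sigma$, as in (A.5). $\Box$

### A.5 Proof of Theorem 4.4

Let $\kappa(\vartheta,s,x)=s^{-1}\log\mathbb Ee^{s\varepsilon(\vartheta,x)}$. Define $\tilde W(\vartheta,x)$ by (3.3) with $\kappa$ in place of $\hat\kappa_j$, and put $\tilde G(\vartheta)=\mathcal C[\tilde W(\vartheta,Q(\cdot))]$. We check the conditions of Lemma A.1 (b).

*Derivatives.* The derivative $\partial_\vartheta\hat\kappa_j$ is the ratio of the block averages of
$$(\dot\Lambda_\vartheta(y)-\dot\Lambda_\vartheta(z))e^{s(\Lambda_\vartheta(y)-\Lambda_\vartheta(z))}\quad\text{and}\quad e^{s(\Lambda_\vartheta(y)-\Lambda_\vartheta(z))}$$
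at $(y,z)=(Y_i,\hat u(X_i))$. By Dini's theorem, $\sup_\vartheta\Lambda_\vartheta(y)\to-\infty$ as $y\to-\infty$. By (B1'), both functions are therefore bounded and uniformly continuous for $\vartheta\in\Theta$, $s\in[1,q+2]$, $y\le K$ and $|z|\le K+1$.

We may thus replace $\hat u$ by $u_0$. Hoeffding's inequality on a finite net of values $(\vartheta,s)$, with a union bound over the blocks, then allows us to replace each summand by its expectation given the design. These expectations are jointly continuous in $(\vartheta,s,x)$, and the second is positive. Hence $\tilde G$ is $C^1$, and Remark 2.1 gives $\sup_\Theta\|\partial_\vartheta\tilde G_n-\partial_\vartheta\tilde G\|=o_P(1)$.

*Identification.* Let $f$ be analytic on $(1/2,\infty)$ with $f(s)\to0$ as $s\to\infty$, and suppose that its $q$-th difference with step one vanishes on $[1,2]$. Then this difference vanishes everywhere. So $f$ is a polynomial along every progression $t,t+1,\dots$, and hence $f=0$.

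If $\tilde G(\vartheta)=0$, apply this to $f=\kappa(\vartheta,\cdot,x)-\kappa(\vartheta,\cdot,x')$. This function tends to zero because each $\varepsilon(\vartheta,x)$ has essential supremum zero. Uniqueness of Laplace transforms and (B2') give $\vartheta=\vartheta_0$.

If $b^T\partial_\vartheta\tilde G(\vartheta_0)=0$, apply it to $f(s)=\mathbb E[g(\varepsilon)e^{s\varepsilon}]/\phi(s)$, where $g(\varepsilon)=b^T(\dot\varepsilon(\vartheta_0,x)-\dot\varepsilon(\vartheta_0,x'))$. Here $g$ is continuous, $g(0)=0$ and $|g(\varepsilon)|\le Ce^{-\varepsilon/2}$, so $f(s)\to0$. We obtain $g(\varepsilon)=0$ almost surely, and $b=0$ by (B2').

Compactness of $\Theta$ now gives $\|\tilde G(\vartheta)\|\ge c|\vartheta-\vartheta_0|$.

*Expansion at $\vartheta_0$.* Insert (A.2) into (3.3). By Lemma A.2, the term $D_j$ contributes $O(\delta_n^{q+1})=o(n^{-1/2})$.

For $s\in[1,q+2]$ the $\psi_s(\varepsilon)$ are bounded and $m\omega_i(s)=1+O(\delta_n)$. Thus $\mathbb E[\xi_j(s)^4\mid\mathcal G]\le Cm^{-2}$. Moreover $\xi_j$ is Lipschitz in $s$ with a deterministic constant, so $\sup_{j,s}|\xi_j(s)|\le1/2$ whp. Linearizing the logarithm therefore costs $O_P(J/m)=o_P(n^{-1/2})$ in norm. By (A.3), replacing $\omega_i$ by $1/m$ costs $O_P(\delta_nn^{-1/2})$.

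Let $\tilde\psi(\varepsilon)(t)=\sum_{k=0}^q(-1)^k\binom qk\psi_{t+k}(\varepsilon)/(t+k)$, and let $Z_j$ be its average over block $j$. We have shown that $\tilde G_n(\vartheta_0)=\mathcal CZ_\bullet+o_P(n^{-1/2})$.

Define $\tilde\Gamma$, $\tilde A$ and $\tilde H$ from $\tilde G$ as in section 4, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[1,2]$. Since $Jm/n\to1/2$ and $\tilde\psi$ is bounded, Lemma A.1 (b) and Lindeberg's theorem give a centred normal limit with covariance
$$2\tilde A^{-1}\int_0^1\operatorname{Cov}\big(\langle\tilde H(v),\tilde\psi(\varepsilon)\rangle\big)\,dv\;\tilde A^{-1}. \tag{A.7}$$

*Nonsingularity.* Suppose that $\langle b^T\tilde H(v),\tilde\psi(\varepsilon)\rangle=0$ almost surely. Define $\chi$ on $[1,q+2)$ by
$$\chi(t+k)=(-1)^k\binom qk\frac{b^T\tilde H(v)(t)}{(t+k)\phi(t+k)},\qquad t\in[1,2).$$
Then the entire function $z\mapsto\int\chi(s)e^{sz}ds$ is constant on the support of $F_0$. If there is no atom at zero, this support accumulates at zero. The function is then constant, and equal to its limit zero at $-\infty$. So $\chi=0$ almost everywhere, and $b^T\tilde H(v)=0$. If this holds for almost all $v$, then $b^T\tilde\Gamma=0$ and $b=0$. $\Box$

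## B Proof of the lower bound

We prove Theorem 4.1 (ii). In this section a random design is left unsorted. We use standard properties of the Hellinger distance $d_H$; see Tsybakov (2009, chapter 2). Its square is subadditive over products and jointly convex. The distance does not increase under Markov kernels, and it dominates total variation.

Fix a $C^1$ function $f$ with compact support in $(L/4,L/2)$ and $\int f^2=1$. Let $V$ have density $f^2$.

**Lemma B.1.** *If $S$ is $C^1$ with $|S(v)-v|+|S'(v)-1|\le\Delta$ on $[L/4,L/2]$, then the laws of $S(V)$ and $V$ have Hellinger distance at most $C\Delta$.*

**Proof.** We may assume $\Delta\le1/2$. Extend $S$ to $\mathbb R$ with slope one. After a change of variables, the squared distance is $\int(|f(v)|-|f(S(v))|\sqrt{S'(v)})^2dv$. The integrand is at most $C\Delta^2$ and vanishes outside a fixed compact set. $\Box$

*Step 1: the error distribution.* Independently declare each index *upper* or *lower*, with probability $1/2$ each. Give it a scale $\tau_i\in(0,1]$ with cdf $y^\alpha$ or $y^\gamma$, respectively. With independent copies $V_i$ of $V$, put
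$$\varepsilon_i=-\tau_iV_i\ \text{ (upper)},\qquad\varepsilon_i=-L+\tau_iV_i\ \text{ (lower)}.$$
This defines $F_*$. For $y\le L/4$,
$$\mathbb P(\varepsilon\ge-y)=\tfrac12y^\alpha\,\mathbb EV^{-\alpha},\qquad\mathbb P(\varepsilon\le-L+y)=\tfrac12y^\gamma\,\mathbb EV^{-\gamma}.$$
So (A1) and (B1) hold. Note also that $\mathbb P(\tau_i\le y)\le y^\alpha$.

To check (B2), let $G_{\vartheta,u}$ be the function $G$ belonging to $(\vartheta,u,L)$, and let $G_*=G_{\vartheta_*,u_*}$. As $\epsilon\to0$, $\dot G_{\vartheta,u}\to\dot G_*$ uniformly. Therefore
$$\|G_{\vartheta,u}(\vartheta')\|\ge\|G_*(\vartheta')-G_*(\vartheta)\|-o(1)|\vartheta'-\vartheta|.$$
For small $\epsilon$ the first term on the right is at least $c|\vartheta'-\vartheta|$. For $\vartheta'$ near $\vartheta_*$ this holds because $\dot G_*(\vartheta_*)$ is injective, and elsewhere by (B2) and continuity. This proves the claim about membership in $\mathcal P$.

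Let $\vartheta_1\in\Theta$ have distance $t$ from $\vartheta_*$, where $t$ is twice the threshold in the theorem. Write $\Lambda_*$ and $\Lambda_1$ for the two transformations. We call the design, the types and the $\tau_i$ the *labels*. Their law does not depend on $(\vartheta,u)$.

It suffices to find a prior on $u$ such that, given the labels, the mixed laws of the responses under $\vartheta_*$ and $\vartheta_1$ have Hellinger distance $o_P(1)$. The two laws of the data then have total variation distance tending to zero. For any test between them, the sum of the error probabilities is thus at least $1-o(1)$, which gives the assertion.

*Step 2: the distance given the labels.* Under $(\vartheta,u)$, define the *anchor* of observation $i$ as $u(X_i)$ if $i$ is upper, and as $\Lambda_\vartheta^{-1}(\Lambda_\vartheta(u(X_i))-L)$ if $i$ is lower. Let $e_i$ and $e_i'$ be the anchors under $(\vartheta_*,u)$ and $(\vartheta_1,u')$, where $u$ and $u'$ are bounded by a constant.

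Apply to $Y_i$ the bijection $y\mapsto\mp(\Lambda_*(y)-\Lambda_*(e_i))/\tau_i$, with the minus sign for upper indices. Under the first parameter this gives $V_i$. Under the second it gives $S(V_i)$, where
$$S(v)=\mp\{\Lambda_*(\Lambda_1^{-1}(\Lambda_1(e_i')\mp\tau_iv))-\Lambda_*(e_i)\}/\tau_i .$$
By (A4), $|S(0)|\le C|e_i-e_i'|/\tau_i$ and $|S'-1|\le Ct$ on $[0,L]$. By Lemma B.1, the two conditional laws of the responses satisfy
$$d_H^2\le C\Big(nt^2+\sum_i|e_i-e_i'|^2\tau_i^{-2}\Big). \tag{B.1}$$

*Step 3: regimes I and II.* Take $u=u'=u_*$. The upper anchors agree, and the lower ones differ by at most $Ct$. The sum of $\tau_i^{-2}$ over lower indices is

- $O_P(n)$ for $\gamma>2$, since the summands have finite mean;
- $O_P(n\log n)$ for $\gamma=2$, by truncation at $\tau_i=1/n$;
- $O_P(n^{2/\gamma})$ for $\gamma<2$, by truncation at a small multiple of $n^{-1/\gamma}$.

In each case the bound (B.1) is $o_P(1)$.

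*Step 4: the prior in regimes III and IV.* Now $\gamma<\min(a,2)$. Let $\mathcal M$ consist of those numbers $2^{-k}n^{-1/a}$, $k\ge0$, that are at least $n^{-2/(a+\gamma)}/\log n$. This set is nonempty and has $O(\log n)$ elements. Denote its smallest element by $\mu_{\min}$.

Let $B$ be smooth and supported in $[-1,1]$, with $0\le B\le1$ and $B=1$ on $[-1/2,1/2]$. With independent copies $\zeta_{\mu,k}$ of $V$, set
$$u_\zeta(x)=u_*(x)+\frac{c_1}{\log n}\sum_{\mu\in\mathcal M}\ \sum_{k=0}^{\lceil\mu^{-1/\beta}\rceil}\mu\,\zeta_{\mu,k}\,B(\mu^{-1/\beta}x-k).$$
Each inner sum lies in $\mathcal H(\beta,C)$. Hence $u_\zeta-u_*\in\mathcal H(\beta,\epsilon)$ if $c_1$ is small.

The idea is to shift a few coefficients so that the most precisely observed lower anchors agree under both parameters. Call $i$ *$\mu$-isolated* if no $j\neq i$ has both $\tau_j\le\mu$ and $|X_j-X_i|\le4\mu^{1/\beta}$. Let $\mu_i$ be the largest $\mu\in\mathcal M$ for which $i$ is $\mu$-isolated, and let $\mu_i=0$ if there is none. Call $i$ *selected* if it is lower and $\tau_i\le\mu_i$.

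For selected $i$, choose a bump $B_i$ of level $\mu_i$ with $B_i(X_i)=1$. Its support lies within $\frac32\mu_i^{1/\beta}$ of $X_i$. These supports are disjoint. Indeed, if $i\neq j$ are selected and $\mu_j\le\mu_i$, then $\tau_j\le\mu_i$, and so $|X_i-X_j|>4\mu_i^{1/\beta}$.

Define
$$\Psi(y)=\Lambda_1^{-1}\big(\Lambda_1(\Lambda_*^{-1}(\Lambda_*(y)-L))+L\big).$$
The upper endpoint $\Psi(y)$ under $\vartheta_1$ produces the same lower endpoint as $y$ under $\vartheta_*$. By (A4), $|\Psi(y)-y|+|\Psi'(y)-1|\le Ct$ on compact sets.

Obtain $\zeta'$ from $\zeta$ by adding, for each selected $i$,
$$\frac{\log n}{c_1\mu_i}\{\Psi(u_\zeta(X_i))-u_\zeta(X_i)\}$$
to the coefficient of $B_i$. Then $u_{\zeta'}(X_i)=\Psi(u_\zeta(X_i))$ for selected $i$. Moreover $|u_{\zeta'}-u_\zeta|\le Ct$ everywhere, and $u_{\zeta'}=u_\zeta$ outside the supports of the $B_i$.

Fix the labels and the unchanged coefficients. Since the supports are disjoint, each changed coefficient is a function $S$ of its old value alone. This function satisfies $|S(v)-v|\le Ct(\log n)/\mu_i$ and $|S'-1|\le Ct$. By Lemma B.1, the laws of $\zeta$ and $\zeta'$ given the labels satisfy
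$$d_H^2\le Ct^2(\log n)^2\sum_{i\text{ selected}}\mu_i^{-2}.$$
The same bound holds for the mixed laws of the responses under $(\vartheta_1,u_\zeta)$ and $(\vartheta_1,u_{\zeta'})$.

Next compare $(\vartheta_*,u_\zeta)$ with $(\vartheta_1,u_{\zeta'})$, using (B.1) and convexity. The anchors agree for selected indices, and for upper indices outside the supports of the $B_i$. All other anchors differ by at most $Ct$. By the triangle inequality, the mixed laws under $(\vartheta_*,u_\zeta)$ and $(\vartheta_1,u_\zeta)$ satisfy
$$d_H^2\le Ct^2(\log n)^2(n+S_1+S_2), \tag{B.2}$$
where
$$S_1=\sum_{i\text{ lower}}\max(\tau_i,\mu_i)^{-2},\qquad S_2=\sum_{i\text{ selected}}\ \sum_{j\ne i}\tau_j^{-2}I\{|X_j-X_i|\le2\mu_i^{1/\beta}\}.$$

*Step 5: counting.* Under either design, the expected number of $j\ne i$ with $|X_j-X_i|\le w$ is at most $Cnw$, for every $w>0$. So, given its own type and scale, an index fails to be $\mu$-isolated with probability at most $Cn\mu^a$.

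For $\mu_{\min}\le y<n^{-1/a}$ there is a level of $\mathcal M$ in $(y,2y]$, and for larger $y$ we have $ny^a\ge1$. Hence
$$\mathbb P(i\text{ lower},\ \max(\tau_i,\mu_i)\le y)\le y^\gamma\min(1,Cny^a),\qquad y\ge\mu_{\min}.$$
As $n^2\mu_{\min}^{a+\gamma}\to0$, whp no lower index has $\max(\tau_i,\mu_i)\le\mu_{\min}$. Summing over dyadic ranges and using $\gamma<2$, the remaining terms of $S_1$ have total expectation at most $C\Delta_n$, where
$$\Delta_n=n^2\sum_{\mu\in\mathcal M}\mu^{a+\gamma-2}.$$

Every term of $S_2$ has $\tau_i\le\mu_i<\tau_j$, by selection and isolation. Since $\alpha<2$, we have $\mathbb E[\tau_j^{-2}I\{\tau_j>\mu\}]\le C\mu^{\alpha-2}$. Thus
$$\mathbb ES_2\le C\sum_{\mu\in\mathcal M}n\mu^\gamma\cdot n\mu^{1/\beta}\cdot\mu^{\alpha-2}=C\Delta_n .$$

The largest term of $\Delta_n$ belongs to $\mu=n^{-1/a}$ in regime III and to $\mu=\mu_{\min}$ in regime IV. In both cases $n+\Delta_n\le Cn^{2\rho}(\log n)^3$. With $t=2n^{-\rho}(\log n)^{-3}$, the bound (B.2) is $O_P(1/\log n)$. $\Box$

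## C Identifiability for the Yeo–Johnson transformations

For $\Theta=[0,2]$, the family of Yeo and Johnson (2000) is determined by
$$\Lambda_\vartheta(0)=0,\qquad\Lambda_\vartheta'(y)=e^{(\vartheta-1)\ell(y)},\qquad\ell(y)=\operatorname{sgn}(y)\log(1+|y|).$$
The function $\ell$ is $C^1$, and $|\Lambda_\vartheta|\ge|\ell|$, so (A4) holds. Further, $|\dot\Lambda_\vartheta|\le|\ell||\Lambda_\vartheta|\le\Lambda_\vartheta^2$, which gives (B1').

The derivatives of $\Lambda_\vartheta\circ\Lambda_0^{-1}$ and $\dot\Lambda_{\vartheta_0}\circ\Lambda_0^{-1}$ are $\exp((\vartheta-\vartheta_0)\,\ell\circ\Lambda_0^{-1})$ and $\ell\circ\Lambda_0^{-1}$. The first is strictly monotone for $\vartheta\ne\vartheta_0$, and the second is strictly increasing. Hence $\varepsilon(\vartheta,x)$, for $\vartheta\neq\vartheta_0$, and $\dot\varepsilon(\vartheta_0,x)$ are strictly monotone functions of $h_0(x)$ whenever $\varepsilon<0$. The direction of monotonicity does not depend on $\varepsilon$. This gives (B2') if $h_0$ is not constant and $\mathbb P(\varepsilon<0)>0$.

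Taking $\varepsilon=-L$ shows, for non-constant $h_0$, that $G(\vartheta)\ne0$ for $\vartheta\ne\vartheta_0$ and that $\dot G(\vartheta_0)\ne0$. By compactness, (B2) holds for some $c_0>0$. $\Box$

## References

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *J. Roy. Statist. Soc. Ser. B* **26**, 211–252.

Colling, B. and Van Keilegom, I. (2020). Estimation of a semiparametric transformation model: a novel approach based on least squares minimization. *Electron. J. Stat.* **14**, 769–800.

Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli* **25**, 424–463. arXiv:1408.3979.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Girard, S. and Jacob, P. (2008). Frontier estimation via kernel regression on high power-transformed data. *J. Multivariate Anal.* **99**, 403–420.

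Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15**, 614–633.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**, 1970–2002.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. *Ann. Statist.* **36**, 686–718.

Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* **155**, 201–229.

Müller, U. U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with non-regular errors. *Comm. Statist. Theory Methods* **39**, 1619–1629.

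Neumeyer, N., Selk, L. and Tillier, C. (2018). Semi-parametric transformation boundary regression models. arXiv:1804.05783.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23**, 1022–1055.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Yeo, I.-K. and Johnson, R. A. (2000). A new family of power transformations to improve normality or symmetry. *Biometrika* **87**, 954–959.
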